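\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{AS}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}\newcommand{\cO}{\mathcal O}\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}\newcommand{\KL}{\mathrm{KL}}
\newcommand{\by}{\mathbf y}\newcommand{\bv}{\mathbf v}\newcommand{\bg}{\mathbf g}
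\newcommand{\be}{\mathbf e}\newcommand{\bH}{\mathbf H}

\begin{document}
\title{A Tight Round--Bit Trade-off for Multi-Level Optimization\\ over Decentralized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gossip algorithm of Yang, Zhang and Wang for decentralized $M$-level optimization updates all levels at once, and sends $d\times d$ matrices for every level in every round. We determine how much of this traffic can be removed. On a fixed ring, at fixed accuracy and conditioning and in high dimension, finding a stationary point in $T\le M/2$ rounds costs $\Theta(Md^2\log(M/T))$ bits per edge once $T$ exceeds a constant. With $\cO(M\log M)$ rounds, $\widetilde\cO(Md)$ bits suffice. So one exchange of the matrices makes the number of rounds independent of the depth, and no cheaper exchange does. The lower bound holds for arbitrary randomized algorithms, with exact oracles and quadratic inner levels. It rests on a new communication bound: two players who apply $J$ alternately held random $n\times n$ orthogonal matrices to a vector with $r\ll J$ messages must reveal $\Omega(Jn^2\log(J/r))$ bits.
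\end{abstract}

\section{Introduction}
In decentralized multi-level optimization, $K$ agents on a network jointly solve
\begin{equation}\label{prob}
\min_{x\in\RR^d}F(x)=f(x,y_M^\star(x)),\qquad
y_m^\star(x)=\arg\min_{y\in\RR^d}g_m(y_{m-1}^\star(x),y),\quad m=1,\dots,M,
\end{equation}
where $y_0^\star(x)=x$, $f=\frac1K\sum_kf^k$, $g_m=\frac1K\sum_kg_m^k$, and agent $k$ has access only to $f^k,g_1^k,\dots,g_M^k$. Yang, Zhang and Wang \cite{YZW} introduced this problem, with applications to hyperparameter tuning, risk-averse optimization and finite-horizon decision processes. In the last of these, $M$ is the horizon and may be large. Their algorithm reduces the squared gradient norm at the rate $\cO(1/\sqrt{KT})+\cO(K/(T(1-\rho)^2))$, where $1-\rho$ is the spectral gap. The exponents do not depend on $M$.

That algorithm advances all levels in the same round. To do so, each agent sends $\Theta(M\log T)$ dense matrices to each neighbor in each round, and \cite{YZW} leaves the reduction of this cost to future work. For $M=1$, later methods communicate only vectors \cite{Kong,Sparkle}. The natural vector method for \eqref{prob}, however, visits the levels one after another. This raises two questions.
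\begin{center}\emph{
(i) Can the matrices be dispensed with, without the number of rounds growing with $M$?\\
(ii) If not, how many bits does a given number of rounds require?}
\end{center}

\subsection{An Example}
Let two agents alternately hold orthogonal matrices $U_1,\dots,U_M$, and let $g_m(w,y)=\frac12\|y-U_mw\|^2$. Then $y_M^\star(x)=U_M\cdots U_1x$. The agents can pass a vector back and forth, which takes $M$ rounds and $\widetilde\cO(Md)$ bits. They can also exchange their matrices with $\ell$ bits per entry. The approximate matrices are good for about $2^{\Theta(\ell)}$ consecutive levels, which suggests that $M2^{-\Theta(\ell)}$ rounds should then suffice. We show that this is the true trade-off, both for the example and for the nonlinear problem \eqref{prob}.

\subsection{Challenges with Lower Bounds for Many Levels}
\textbf{Matrix messages.} Lower bounds in decentralized optimization usually confine the iterates to a span of earlier gradients. Such a model cannot price a message that encodes part of a Hessian.

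\medskip\noindent\textbf{A budget larger than a matrix.} Pointer-chasing arguments typically show, round by round, that the next vector in the chain is still nearly uniform. With $Md^2$ bits this is false. The agents can disclose many matrices almost entirely, or a fixed fraction of each. With $Md^2\ell$ bits and $\ell$ large, they can know \emph{every} matrix to small relative error. Moreover, a message can correlate all the matrices of its sender, and information about a vector can be released in many small portions. We therefore follow the average time at which the vector becomes known, and show that a typical pair of levels delays it.

\medskip\noindent\textbf{Contributions.} Let $\kappa$ be the inner condition number and $\epsilon$ a small target for $\EE\|\nabla F\|^2$. On a ring, let $D=\Theta(K)=\Theta((1-\rho)^{-1/2})$ be the time needed to cross the network. For large $d$, and for $M\sqrt\kappa$ and $\kappa$ above absolute constants, we prove the following.
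\begin{center}
\begin{tabular}{lll}\hline
&Rounds&Total bits per edge\\\hline
Any algorithm&$D\tau$, \ $\tau\le cM\sqrt\kappa/\epsilon$&$\Omega(Md^2\log(1+M/\tau))$\\
Algorithm \ref{alg}, $1\le u\le M$&$\cO(D\epsilon^{-1}(u+\log(\kappa/\epsilon)))$&$\cO(Md^2\log(\kappa KM/u))$\\
Vectors only&$\widetilde\cO(DM\sqrt\kappa/\epsilon)$&$\widetilde\cO(dM\sqrt\kappa/\epsilon)$\\\hline
\end{tabular}
\end{center}
The first line is the main result. The second matches it for $\tau\le M$ when $K,\kappa,\epsilon$ are fixed. The third shows that its range of $\tau$ is optimal up to a logarithm.

\section{Related Works}
Gossip methods with matrix messages were proposed for bilevel problems in \cite{YZW22} and for \eqref{prob} in \cite{YZW}. Subsequent bilevel work reduced the number of rounds \cite{Zhang,Kong,Sparkle} and compressed the messages \cite{He}. For oracle lower bounds in bilevel optimization, see \cite{CJZ}.

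Round lower bounds for single-level problems appear in \cite{AS,Scaman,LuDeSa}, under structural assumptions on the algorithm; \cite{Tyurin} studies bandwidth constraints. The closest assumption-free result we know is due to Arjevani and Shamir \cite{AS}. They show that one round requires $\Omega(d^2)$ bits, and ask about multiple rounds. We know of no earlier bound of order $Md^2$, or of a trade-off between rounds and bits in terms of the depth.

For $k$-step pointer chasing on tables of size $n$, saving one round costs $\Omega(n/k+k)$ bits \cite{NW,Yeh,MYZ}. Gowers and Viola \cite{GV} prove bounds that grow with the length of an interleaved product in a finite group. Their problem remains hard with unlimited rounds, whereas ours becomes cheap.

We borrow several tools. Conditioning on a prefix of one player's input and a suffix of the other's comes from \cite{BBCR}. Disclosing parts of an input until the rest looks random follows \cite{GPW,MYZ}. A Gaussian side observation is used to control posterior covariances in \cite{Eldan,EM}. Our instance nests the alternating quadratic chain of \cite{AS,Scaman} in a chain of gates in the style of \cite{Carmon}; nested chains are also used in \cite{CJZ}. Our algorithm is a chord method, related to Newton iterations that parallelize over depth \cite{Lim} and to compressed Hessian updates \cite{FedNL}.

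\section{Preliminaries}
\textbf{Expression of $\nabla F(x)$.} Write $\by=(y_1,\dots,y_M)$ and $y_0=x$. Let $H_m=\nabla^2_{22}g_m(y_{m-1},y_m)$, let $S_m$ be the Jacobian of $\nabla_2g_m$ in its first argument, and let $\Phi_m=-H_m^{-1}S_m$. Set
\[
\bg(x,\by)=\big(\nabla_2g_m(y_{m-1},y_m)\big)_{m\le M},\qquad \bH=\partial_{\by}\bg,\qquad \be=(0,\dots,0,\nabla_2f(x,y_M)).
\]
The matrix $\bH$ is block bidiagonal, with $H_m$ on the diagonal and $S_m$ below it. At $\by=\by^\star(x)$ we have $\bg=0$ and
\begin{equation}\label{grad}
\nabla F(x)=\nabla_1f+(\Phi_M\cdots\Phi_1)^\top\nabla_2f=\nabla_1f+S_1^\top v_1^\star,\qquad\text{where }\bH^\top\bv^\star+\be=0 .
\end{equation}

\begin{AS}[Communication model]\label{as:model}
In each of $T$ rounds, every agent computes and then sends a message to each neighbor. A message is a word of a prefix-free binary code fixed in advance for that edge and round; the code may consist of the empty word. Computation is unrestricted and randomness is shared. Agent $k$ knows its functions $g_m^k$ completely, and has an exact oracle for $(f^k,\nabla f^k)$. At most $Q\ge1$ oracle calls are made in total. The output $\hat x$ may be any function of the final states of all agents.
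\end{AS}

\begin{AS}[Problem class]\label{as:class}
For all $k$ and $m$:
\begin{enumerate}
\item[(i)] $\|\nabla f^k\|\le1$, $\nabla f^k$ is $1$-Lipschitz, and $F(0)-\inf F\le1$.
\item[(ii)] $g_m^k$ is $C^2$, $\kappa^{-1}I\preceq\nabla_{22}^2g_m^k\preceq I$, $\|\nabla^2_{12}g_m^k\|\le1$, and $\|\nabla_2g_m^k(0,0)\|\le1$. Both $\nabla_{22}^2g_m^k$ and $\nabla_{12}^2g_m^k$ are $\frac1{\kappa M}$-Lipschitz in the Frobenius norm.
\item[(iii)] $\|\Phi_j\cdots\Phi_i\|\le3$ at $(x,\by^\star(x))$, for all $x$ and $i\le j$. Also $\by^\star(0)=0$.
\end{enumerate}
\end{AS}
We omit the global bound on $\nabla_2g_m^k$ in \cite[Assumption 3.4(iv)]{YZW}, which is incompatible with strong convexity on $\RR^d$. Otherwise these are regularity conditions of the kind used there, strengthened so that $F$ is $\cO(1)$-smooth for all $M$ and $\kappa$. Any cost of depth is therefore due to communication alone.

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\widetilde\cO$ hides powers of $\log(\kappa KMd/\epsilon)$.

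\section{Algorithm}
Fix a shortest-path spanning tree. In one \emph{exchange}, the root broadcasts a query and collects the agents' answers along the tree. The number of rounds this takes is at most twice the diameter. Algorithm \ref{alg} uses approximate matrices only as a preconditioner. The residuals $\bg$ and $\bH^\top\bv+\be$ are averages of local vectors, so each costs one exchange of $M$ vectors.

\begin{algorithm}[h]
\caption{Multi-Level Descent with One Matrix Exchange}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $u\in[1,M]$, $\epsilon\in(0,1]$. Set $\delta=\frac{u}{1000\kappa M}$, $\eta=c\sqrt\epsilon$, $L=\lceil C(u+\log(2\kappa/\epsilon))\rceil$, $x=0$, $\by=0$.
\STATE \textbf{Matrix exchange:} collect the blocks of $\bH(0,0)$ to spectral accuracy $\delta/2$.
\LOOP
\STATE \textbf{Low-rank correction:} form $\widehat\bH$ with blocks within $\delta$ of those of $\bH(x,\by)$.
\STATE Let $\cY$ be the product of the balls of radius $1/1000$ around the current $y_1,\dots,y_M$.
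\STATE \textbf{Forward solve:} repeat $L$ times $\by\leftarrow\mathrm{Proj}_{\cY}\big(\by-\widehat\bH^{-1}\bg(x,\by)\big)$.
\STATE \textbf{Backward solve:} from $\bv=0$, repeat $L$ times $\bv\leftarrow\bv-\widehat\bH^{-\top}\big(\bH(x,\by)^\top\bv+\be\big)$.
\STATE Let $G=\nabla_1f(x,y_M)+S_1^\top v_1$. If $\|G\|\le\frac34\sqrt\epsilon$, return $x$. Otherwise $x\leftarrow x-\eta G/\|G\|$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Key features.} Dense matrices are sent once. The Frobenius condition in Assumption \ref{as:class}(ii) makes the rank of all later corrections independent of $d$. The parameter $u$ trades the precision of the matrices against the number of exchanges.

\section{Theoretical Guarantee}
\subsection{Lower Bound}
Let $\cA$ and $\cB$ be two sets of at least $K/4$ agents each, at graph distance $D\ge1$. Let $B$ bound the total number of bits that leave $\cA$ or leave $\cB$ during a run.

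\begin{theorem}\label{thm:lower}
Let $\kappa\ge68$, $M\sqrt\kappa\ge C$, $\tau=\lceil T/D\rceil\ge1$ and $d\ge C(1+\tau/M)\log(2Q\tau)$. For every algorithm satisfying Assumption \ref{as:model} with
\[
B\le c\,Md^2\log\Big(1+\frac M\tau\Big),
\]
there is an instance satisfying Assumption \ref{as:class}, with quadratic $g_m^k$ and identical $f^k$, on which
\[
\EE\|\nabla F(\hat x)\|^2\ge c\,\min\Big\{1,\frac{M\sqrt\kappa}{\tau}\Big\}.
\]
\end{theorem}

\noindent\textbf{Effect of depth.} With $\tau\le M$, even constant accuracy needs $\Omega(Md^2)$ bits. This is the order of the number of entries in all the Hessians together, so the answer to question (i) is no.

\medskip\noindent\textbf{Effect of the network.} On a ring, take two opposite arcs. Then $D=\Theta((1-\rho)^{-1/2})$ for the weights used in \cite{YZW}, and $B$ counts the traffic on four edges. Suppose that an algorithm sends $o(d^2)$ bits per round as $d\to\infty$, and makes polynomially many oracle calls. For small $\epsilon$ it needs $\Omega(M\sqrt\kappa/(\epsilon\sqrt{1-\rho}))$ rounds, whatever its messages encode.

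\subsection{Proof Sketch of Theorem \ref{thm:lower}}
The core is the following \emph{chain game}. Two players alternately own independent Haar matrices $U_1,\dots,U_J\in O(n)$, and each has private randomness. They first exchange any finite number of messages. Then an independent uniform unit vector $a$ is announced, and they exchange $r$ further messages in alternation. Finally a designated player writes down $Q$ vectors. The players win if one of these is within $1/2$ of
\[
z=U_J\cdots U_1a .
\]
Messages may be real-valued. Let $\Pi$ be the whole transcript, and let $\cI=I(U_1,\dots,U_J;\Pi)$ be the information it carries about the matrices.

\begin{theorem}\label{thm:chain}
There is an absolute constant $C_0\ge2$ such that, if $n\ge C_0\log(2Q)$ and the players win with probability at least $1/8$, then
\[
r+1\ \ge\ J\exp\Big(-C_0\Big(1+\frac{\cI}{Jn^2}\Big)\Big).
\]
\end{theorem}

To prove it, we give the designated player a very noisy copy of $z$. Let $\psi_m(t)\in[0,1]$ be the energy of his best estimate of $z$ at time $t$, if he is also told $U_{m+1},\dots,U_J$. The area $\sum_t(\psi_{m-2}(t)-\psi_m(t))$ is the delay caused by $U_{m-1}$ and $U_m$, and these areas add up to at most $r+1$. The estimate is a martingale. The noisy copy prevents its increments from concentrating on the few directions in which a matrix is known very precisely. On the other directions, a small-ball estimate shows that a fraction $e^{-C(1+\ell)}$ of the energy is delayed, where $\ell$ is the information per entry of the two matrices.

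For Theorem \ref{thm:lower}, each inner level encodes up to $\Theta(\sqrt\kappa)$ matrices. The outer function forces the agents to win $N$ games in sequence, because winning one is the only way to learn the starting vector of the next. Until all are won, the squared gradient norm is $\Omega(1/N)$. The details are in Appendices \ref{app:chain} and \ref{app:lower}.

\subsection{Upper Bounds}
\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:class} hold on a connected network of diameter $\bar D$, and let $\epsilon\in(0,1]$. A point with $\|\nabla F\|^2\le\epsilon$ is found deterministically in each of the following ways.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg} uses $\cO(\bar D\epsilon^{-1}(u+\log(2\kappa/\epsilon)))$ rounds, and its total number of bits per edge is
\[
\cO\big(Md^2\log(2\kappa KM/u)\big)+\widetilde\cO\big(Md(K/\epsilon^2+u^2/\epsilon)\big).
\]
\item[(b)] Solving the levels in sequence uses $\cO(\bar DM\sqrt\kappa\,\epsilon^{-1}\log(2\kappa M/\epsilon))$ rounds and $\widetilde\cO(dM\sqrt\kappa/\epsilon)$ bits per edge.
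\end{enumerate}
Both make $\cO(K/\epsilon)$ calls to the outer oracles.
\end{theorem}

With $u=1$ the number of rounds does not depend on $M$. The two theorems together answer question (ii).

\begin{corollary}\label{cor}
Fix a ring with $K\ge4$, a condition number $\kappa\ge68$, and a sufficiently small $\epsilon$. Let $M$ be large, $d\ge M^3$ and $Q=\lfloor e^{\sqrt d}\rfloor$. Let $B^\star(T)$ be the least number of bits per edge with which $\EE\|\nabla F(\hat x)\|^2\le\epsilon$ can be guaranteed in $T$ rounds. Then
\[
B^\star(T)=\Theta\big(Md^2\log(M/T)\big)\quad\text{for }T_0\le T\le M/2,\qquad
B^\star(T)=\widetilde\cO(Md)\quad\text{for }T\ge T_0M\log M .
\]
Here $T_0$ and the implied constants depend only on $K,\kappa,\epsilon$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}, since $\tau\le T\le M$. For the upper bounds use Theorem \ref{thm:upper}(a) with $u=\Theta(T)$, and Theorem \ref{thm:upper}(b). In (a), the second term is $\widetilde\cO(Md^{5/3})$ and is dominated by the first.
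\end{proof}

\section{Conclusion}
With exact local derivatives and a stable chain of levels, the matrix traffic of \cite{YZW} can be cut from once per round to once per run. It cannot be cut further, in order of magnitude, if the network is to be crossed fewer times than there are levels. Two points remain open. For $M\ll\tau\ll M\sqrt\kappa/\epsilon$, our lower bound is $\Omega(M^2d^2/\tau)$, and we have no matching algorithm. Also, although the lower bound covers sampling oracles, which include the noiseless one, our upper bounds use exact derivatives and make no claim on sample complexity.

\appendix
\section*{Appendix}
\section*{Outline}
\begin{itemize}
\item Section \ref{app:tech}: notation and technical lemmas.
\item Section \ref{app:chain}: the chain game (Theorem \ref{thm:chain}).
\item Section \ref{app:lower}: the hard instance and the reduction (Theorem \ref{thm:lower}).
\item Section \ref{app:upper}: the algorithms (Theorem \ref{thm:upper}).
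\end{itemize}

\section{Notation and Technical Lemmas}\label{app:tech}
Information is measured in nats, and $P_V$ is the orthogonal projection onto $V$. All spaces are standard Borel. We fix jointly measurable versions of conditional laws, and make all choices by measurable selection.

\begin{lemma}\label{lem:rect}
Let $X$ and $Y$ be independent. Suppose each of $Z_1,\dots,Z_k$ is a function of the earlier ones and $X$ (an $X$-step), or of the earlier ones and $Y$ (a $Y$-step). Then $X$ and $Y$ are independent given $Z_1,\dots,Z_k$. An $X$-step does not change the conditional law of $Y$, and vice versa.
\end{lemma}
\begin{proof}
Conditioning a product measure on a function of one factor changes only that factor. Apply this $k$ times.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $w$ be uniform on the unit sphere of $\RR^m$, let $L$ be a linear map with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $1\le k\le m-2$. For every vector $b$ and every $\delta>0$,
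\[
\PP(\|Lw-b\|\le\delta)\le 2^m\delta^k/(\sigma_1\cdots\sigma_k).
\]
\end{lemma}
\begin{proof}
The coordinates of $w$ along the top $k$ right singular vectors have joint density at most $\Gamma(\frac m2)/(\pi^{k/2}\Gamma(\frac{m-k}2))$. On the event they lie in an ellipsoid of volume $\pi^{k/2}\delta^k/(\Gamma(\frac k2+1)\sigma_1\cdots\sigma_k)$. The resulting ratio of Gamma functions is at most $1/\mathrm{Beta}(\frac{m-k}2,\frac k2+1)$. Restricting the Beta integral to $[\frac14,\frac34]$ bounds this by $2^m$.
\end{proof}

We also use two standard facts. By data processing, for any event $S$ and probability measures $\mu,\nu$,
\begin{equation}\label{eq:ent}
\mu(S)\log(1/\nu(S))\le\KL(\mu\|\nu)+\log2 .
\end{equation}
If $\|b\|=1$ and $\|y-b\|\le\frac12$, then $\langle b,y/\|y\|\rangle\ge\sqrt3/2$. So, for fixed $y$ and $b$ uniform on the unit sphere of $\RR^n$, the spherical cap bound gives
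\begin{equation}\label{eq:cap}
\PP(\|y-b\|\le1/2)\le e^{-3n/8}.
\end{equation}

\section{Proof of Results for the Chain Game}\label{app:chain}
Assume $\cI<\infty$. Call the designated player Bob and the other Alice. Let $Y$ be Bob's input, including his randomness. Regard $a$ as a part of Alice's input that she does not use until she announces it. Group the announcement and the later messages into $R\le r+1$ \emph{stages}, each consisting of a message from Alice followed by a possibly empty message from Bob. Let $\Pi_0$ be the transcript before the announcement and $\Pi_t$ the transcript after stage $t$. Let $\Pi_t^-$ be $\Pi_t$ without Bob's message of stage $t$.

Let $\Lambda$ be a large absolute constant, fixed in Step 4 below. We take $C_0$ large in terms of $\Lambda$, so that in particular $n\ge\Lambda$. Let $\gamma\sim N(0,\frac\Lambda nI)$ be independent of both inputs, and put $\tilde z=z+\gamma$. The players never see $\tilde z$. For $0\le m\le J$ and $0\le t\le R$, define
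\[
\cF_{m,t}=\sigma(Y,U_{m+1},\dots,U_J,\tilde z,\Pi_t),\qquad \psi_m(t)=\EE\big\|\EE[z\mid\cF_{m,t}]\big\|^2\in[0,1].
\]
Then $\psi_m(t)$ is nonincreasing in $m$ and nondecreasing in $t$.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:ends}
We have $\PP(\|\tilde z\|<\sqrt\Lambda/2)\le4/\Lambda$ and $\EE\langle z,\tilde z/\|\tilde z\|\rangle^2\le12/\Lambda$. The value $\psi_m(0)$ does not depend on $m$ and is at most $12/\Lambda$. Moreover $\psi_m(R)\ge1/100$ for every $m$.
\end{lemma}
\begin{proof}
By the inequalities of Anderson and Chebyshev, $\PP(\|\tilde z\|<\sqrt\Lambda/2)\le\PP(\|\gamma\|^2<\Lambda/4)\le4/n$. Since $\EE\langle z,\tilde z\rangle^2=1+\Lambda/n\le2$, the second quantity is at most $4/\Lambda+8/\Lambda$.

The pair $(z,\gamma)$ is independent of $(Y,U_1,\dots,U_J,\Pi_0)$. Hence $\EE[z\mid\cF_{m,0}]=\EE[z\mid\tilde z]$. By symmetry this vector is parallel to $\tilde z$, and Jensen's inequality gives $\psi_m(0)\le12/\Lambda$.

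Normalize the vectors of Bob's list and add their negatives. Among these at most $2Q$ unit vectors $w$, let $\hat w$ maximize $\langle w,\tilde z\rangle$. Then $\langle\hat w,z\rangle\ge\max_w\langle w,z\rangle-2\max_w\langle w,\gamma\rangle$. The list is independent of $\gamma$, so
\[
\EE\langle\hat w,z\rangle\ge\tfrac18\cdot\tfrac{\sqrt3}2-2\sqrt{2\Lambda\log(2Q)/n}\ge\tfrac1{10}.
\]
As $\hat w$ is $\cF_{m,R}$-measurable, $\psi_m(R)\ge1/100$.
\end{proof}

Call $m\ge2$ a \emph{window} if Alice owns $U_m$. Let $\cG_m$ consist of Bob's matrices with index below $m-1$ and Alice's matrices with index above $m$. Put
\[
\cI_m=I(U_{m-1};\Pi\mid\cG_m)+I(U_m;\Pi\mid\cG_m,Y).
\]

\begin{lemma}\label{lem:window}
Every window satisfies $\sum_{t=1}^R\big(\psi_{m-2}(t)-\psi_m(t)\big)\ge\exp(-C(1+\cI_m/n^2))$.
\end{lemma}
\begin{proof}
Write $A=U_m$, $U=U_{m-1}$, $\cG=\cG_m$, and
\[
x=U_{m-2}\cdots U_1a,\qquad\gamma'=(U_J\cdots U_{m-1})^\top\gamma,\qquad\tilde x=x+\gamma',\qquad h=\Lambda^2(1+\cI_m/n^2).
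\]
By rotation invariance, $\gamma'$ is independent of both inputs, and $(x,\tilde x)$ has the law of $(z,\tilde z)$. Let $X$ consist of Alice's input and $\gamma'$. Then $X$ and $Y$ are independent, and $A,x,\tilde x$ are functions of $(X,\cG)$. We apply Lemma \ref{lem:rect} to $X$ and $Y$, with the two parts of $\cG$ as the first steps.

\medskip\noindent\emph{Step 1: the delay controls a conditional variance.} Set
\[
\cF_t=\cF_{m-2,t}=\sigma(\cG,Y,A,\tilde x,\Pi_t),\qquad\hat x_t=\EE[x\mid\cF_t],\qquad\xi_t=\hat x_t-\hat x_{t-1}.
\]
Lemma \ref{lem:rect} gives $\hat x_t=\EE[x\mid\cG,\Pi_t^-,A,\tilde x]$ for $t\ge1$, and $\hat x_0=\EE[x\mid\tilde x]$. So $\xi_t$ is a function of $(X,\cG,\Pi_{t-1})$. By Lemma \ref{lem:ends},
\begin{equation}\label{eq:energy}
\sum_t\EE\|\xi_t\|^2=\psi_{m-2}(R)-\psi_{m-2}(0)\ge\frac1{100}-\frac{12}\Lambda .
\end{equation}
Let $\cC=\sigma(\cG,Y,\tilde x,AU\tilde x)$ and $\cC_t=\cC\vee\sigma(\Pi_t)$, so that $\cF_{m,t}\subseteq\cC_t\subseteq\cF_t$. Put $\Delta_t=AU\hat x_t-\EE[AUx\mid\cF_{m,t}]$. Then $\EE\|\Delta_t\|^2=\psi_{m-2}(t)-\psi_m(t)$ and $\Delta_0=0$. The vector $AU\xi_t-(\Delta_t-\Delta_{t-1})$ is $\cC_t$-measurable. Therefore
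\begin{equation}\label{eq:var}
\sum_t\EE\big\|AU\xi_t-\EE[AU\xi_t\mid\cC_t]\big\|^2\le\sum_t\EE\|\Delta_t-\Delta_{t-1}\|^2\le4\sum_t\big(\psi_{m-2}(t)-\psi_m(t)\big).
\end{equation}
It remains to bound the left side from below.

\medskip\noindent\emph{Step 2: disclosing the well-known directions of $U$.} For the analysis we keep a \emph{record}. It contains $\cG$, the transcript so far, and past disclosures, which specify $U$ on a subspace $W$. Initially $W=\{0\}$. Let $\nu$ be Haar measure conditioned on the disclosed value of $U|_W$. A record is \emph{clean} if, for every two-dimensional $V\perp W$, the law of $U|_V$ given the record has divergence at most $hn$ from its law under $\nu$.

After each of $\Pi_0,\dots,\Pi_{R-1}$ is added to the record, we run the following loop. Suppose $\dim W\le n/2$, and there is $v\notin W$ such that disclosing $Uv$ leaves an unclean record with conditional probability greater than $1/2$. Then disclose $Uv$. If the new record is unclean, also disclose $U|_V$ for a violating $V$. Repeat while this is possible. Each iteration raises $\dim W$ by one or three. Let $\cR_t$ and $W_t$ be the record and the subspace when the loop after $\Pi_t$ ends. They are functions of $(\cG,U,\Pi_t)$. In particular, they are independent of $\gamma'$, and disclosures are $Y$-steps.

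Consider $\cD=\KL(\mathrm{Law}(U\mid\text{record})\,\|\,\nu)\ge0$, which is zero when the record is $\cG$ alone. By the chain rule, disclosing $U$ on a subspace lowers the conditional expectation of $\cD$ by the divergence of that restriction. So each iteration lowers it by at least $hn/2$. Adding new messages raises $\EE\cD$ by their mutual information with $U$ given the record. Removing the disclosures from this conditioning can only increase that information, because they are functions of $U$, $\cG$ and the earlier messages. The increases thus total at most $I(U;\Pi\mid\cG)\le\cI_m$. Hence
\begin{equation}\label{eq:dim}
\EE\dim W_{R-1}\le\frac{6\,\cI_m}{hn}\le\frac{6n}{\Lambda^2}.
\end{equation}

\medskip\noindent\emph{Step 3: a stopping time.} Let $\cK_t=\sigma(\cR_{t-1},\Pi_t^-,\tilde x,U\tilde x,AU\tilde x)$. These fields increase with $t$, and $\cC_t=\cK_t\vee\sigma(Y)$. The last four variables are, in order, two $X$-steps, a $Y$-step and an $X$-step. So $X$ and $Y$ are independent given $\cK_t$, and $X$ has the same law given $\cC_t$ as given $\cK_t$.

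The matrix $A$ is independent of $(\cG,Y,\tilde x)$. Its law $\nu_A$ given $\cC$ is therefore Haar measure conditioned on the image of the single vector $U\tilde x$. The process $\cD_t'=\KL(\mathrm{Law}(A\mid\cC_t)\,\|\,\nu_A)$ is a nonnegative submartingale, and $\cD'_t$ is $\cK_t$-measurable. Also
\[
\EE\cD_R'=I(A;\Pi\mid\cC)\le I(A,\tilde x;\Pi\mid\cG,Y)\le\cI_m+I(x;\tilde x)\le\cI_m+\frac n{2\Lambda},
\]
where the last step is the capacity bound for the Gaussian channel.

Let $t^*$ be the first $t\in\{1,\dots,R\}$ at which
\[
\dim W_{t-1}>n/2,\qquad\text{or}\qquad\|P_{W_{t-1}}\tilde x\|>\tfrac12\|\tilde x\|,\qquad\text{or}\qquad\cD'_t>hn^2,
\]
and let $t^*=\infty$ if there is none. This is a stopping time for $(\cK_t)$, hence for $(\cF_t)$. The first condition ever holds with probability at most $12/\Lambda^2$, by \eqref{eq:dim}. The third does so with probability at most $1/\Lambda^2$, by Doob's inequality. For the second, \eqref{eq:dim} gives $\EE\|P_{W_{R-1}}\tilde x\|^2\le1+6/\Lambda\le2$. Lemma \ref{lem:ends} and Markov's inequality then bound its probability by $36/\Lambda$. Since $\|\xi_t\|\le2$ and the conditional variance of $x$ is at most one,
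\begin{equation}\label{eq:stop}
\sum_t\EE\big[\|\xi_t\|^2\mathbf 1_{t\ge t^*}\big]\le5\,\PP(t^*\le R)=\cO(1/\Lambda).
\end{equation}

\medskip\noindent\emph{Step 4: most of the energy avoids the disclosed directions.} Let $P_j=P_{W_j}-P_{W_{j-1}}$, with $W_{-1}=\{0\}$. Both $P_j$ and $\tilde x$ are $\cF_j$-measurable. Orthogonality of martingale increments and optimality of the conditional mean give
\[
\sum_{t>j}\EE\|P_j\xi_t\|^2\le\EE\|P_j(x-\hat x_j)\|^2\le\EE\|P_j(x-\tilde x)\|^2=\frac\Lambda n\,\EE\,\mathrm{rank}\,P_j .
\]
Summing over $j$ and using \eqref{eq:dim}, we get $\sum_t\EE\|P_{W_{t-1}}\xi_t\|^2\le6/\Lambda$. Note that this bound does not grow with $R$. Since $\tilde x$ is $\cF_0$-measurable, we also have
\[
\sum_t\EE\|P_{\RR\tilde x}\xi_t\|^2\le\EE\|P_{\RR\tilde x}x\|^2\le12/\Lambda .
\]

Let $W_t^+=W_{t-1}+\RR\tilde x$, and let $\zeta_t$ be the component of $\xi_t$ orthogonal to $W_t^+$. For $t<t^*$, the nonzero eigenvalues of $P_{W_{t-1}}+P_{\RR\tilde x}$ are at least $1/2$, so $P_{W_t^+}\preceq2(P_{W_{t-1}}+P_{\RR\tilde x})$. Together with \eqref{eq:energy} and \eqref{eq:stop}, this yields
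\[
\sum_t\EE\big[\|\zeta_t\|^2\mathbf 1_{t<t^*}\big]\ge\frac1{100}-\cO(1/\Lambda).
\]

Let $\cE_t\in\cK_t$ be the event that $\dim W_{t-1}\le n/2$ and that $\cR_{t-1}$, extended by the disclosure of $Uv$ at $v=\tilde x$, is clean. The vectors $\tilde x$ and $\zeta_t$ are functions of $(X,\cR_{t-1})$, and $U$ is independent of $X$ given $\cR_{t-1}$. If $\dim W_{t-1}\le n/2$, then $\tilde x\notin W_{t-1}$ almost surely, and the exit condition of the loop gives $\PP(\cE_t\mid X,\cR_{t-1})\ge1/2$. Hence
\begin{equation}\label{eq:good}
\sum_t\EE\big[\|\zeta_t\|^2\mathbf 1_{\cE_t}\mathbf 1_{t<t^*}\big]
\ge\frac12\sum_t\EE\big[\|\zeta_t\|^2\mathbf 1_{t<t^*}\big]-\sum_t\EE\big[\|\xi_t\|^2\mathbf 1_{t\ge t^*}\big]\ge\frac1{400},
\end{equation}
once $\Lambda$ is a large enough absolute constant. We fix such a $\Lambda$.

\medskip\noindent\emph{Step 5: anti-concentration.} Fix $t$, and condition on a value of $\cK_t$ for which $\cE_t$ holds and $t<t^*$. We drop the index $t$. By Lemma \ref{lem:rect}, $U$ has its law given the clean record, and is independent of $(A,\xi)$. Let $(A',\xi')$ be a copy of $(A,\xi)$ independent of $(A,\xi,U)$, and define $\zeta'$ accordingly. Put $Z=AU\xi-A'U\xi'$. Under this conditioning,
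\begin{equation}\label{eq:replica}
\EE\big\|AU\xi-\EE[AU\xi\mid\cC_t]\big\|^2=\tfrac12\EE\|Z\|^2 .
\end{equation}
The subspace $E=(UW^+)^\perp$ is fixed, is orthogonal to $U\tilde x$, and has dimension at least $n/2-1$. Let $q=\lfloor n/20\rfloor$, and fix orthogonal subspaces $E_1,E_2\subset E$ of dimensions $3q$ and $q$. Now fix also $(A,\xi)$, with $\zeta\ne0$.

We first show that $A'$ is not too close to $A$. Let $1\ge\sigma_1\ge\dots\ge\sigma_q$ be the cosines of the principal angles between $AE_1$ and $A'E_2$, and let $\Theta=\sigma_1\cdots\sigma_q$. Take an orthonormal basis $e_1,\dots,e_q$ of $E_2$. Then $\Theta$ is the volume spanned by the vectors $P_{AE_1}A'e_i$, so
\[
\Theta=\prod_{i=1}^q\|P_{T_i}A'e_i\|,\qquad T_i=AE_1\cap\{A'e_j:j<i\}^\perp,\qquad\dim T_i\ge2q .
\]
Suppose $A'\sim\nu_A$. Given its predecessors, $A'e_i$ is uniform on the unit sphere of the space orthogonal to them and to $AU\tilde x$. That space contains $T_i$. Lemma \ref{lem:ball} gives $\PP(\|P_{T_i}A'e_i\|\le\delta)\le2^n\delta^{2q}$, and integrating gives $\EE\|P_{T_i}A'e_i\|^{-q}\le2^{n+1}$, both conditionally on the predecessors. So $\EE_{\nu_A}\Theta^{-q}\le2^{(n+1)q}$. For a large absolute constant $C'$, Markov's inequality gives $\nu_A(\Theta\le e^{-C'hn})\le e^{-8hn^2}$. The true law of $A'$ has divergence at most $hn^2$ from $\nu_A$. By \eqref{eq:ent}, $\Theta>e^{-C'hn}$ with probability at least $3/4$.

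Fix $(A',\xi')$ with this property. Choose orthonormal $e,e'\perp W^+$ and reals $\alpha,\alpha'$ with $\zeta=\|\zeta\|e$ and $\zeta'=\|\zeta\|(\alpha e+\alpha'e')$. Since $U$ is known on $W^+$, the vector $Z$ is a function of $(Ue,Ue')$. Let $\nu$ be Haar measure conditioned on $U|_{W^+}$. Under $\nu$ and given $Ue'$, the vector $w=Ue$ is uniform on the unit sphere of $E^\circ=E\cap(Ue')^\perp$, and
\[
Z/\|\zeta\|=(A-\alpha A')w+\text{a fixed vector}.
\]
On $E_1$ we have $P_{A'E_2}(A-\alpha A')=P_{A'E_2}A$, because $A'E_1\perp A'E_2$. So the top $q$ singular values of $A-\alpha A'$ on $E$ are at least $\sigma_1,\dots,\sigma_q$, whatever $\alpha$ is. By interlacing, its top $q-1$ singular values on $E^\circ$ have product at least $\sigma_2\cdots\sigma_q\ge\Theta$. Lemma \ref{lem:ball} gives
\[
\nu(\|Z\|\le\delta\|\zeta\|)\le2^n\delta^{q-1}e^{C'hn}\le e^{-8hn}\qquad\text{for }\delta=e^{-C''h},
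\]
with $C''$ a large absolute constant. The record is clean, so by \eqref{eq:ent} this event has true probability at most $1/4$.

We have shown that $\EE\|Z\|^2\ge\frac9{16}e^{-2C''h}\,\EE\|\zeta\|^2$ under the conditioning. Combining this with \eqref{eq:var}, \eqref{eq:good} and \eqref{eq:replica} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chain}}
The claim is trivial for $J\le3$. Otherwise the number $J'$ of windows is at least $J/4$. The two inputs are independent, and remain so given $\Pi$. Hence the other player's variables can be removed from the conditioning in each term of $\cI_m$:
\[
\cI_m=I(U_{m-1};\Pi\mid U_{m-3},U_{m-5},\dots)+I(U_m;\Pi\mid U_{m+2},U_{m+4},\dots).
\]
The chain rule gives $\sum_m\cI_m\le2\cI$, where the sum is over windows. Consecutive windows differ by two, so $\sum_m(\psi_{m-2}(t)-\psi_m(t))\le1$ for each $t$. Lemma \ref{lem:window} and Jensen's inequality yield
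\[
r+1\ge R\ge\sum_me^{-C(1+\cI_m/n^2)}\ge\frac J4\exp\Big(-C\Big(1+\frac{8\cI}{Jn^2}\Big)\Big).
\]
This completes the proof.\qed

\section{Proof of the Lower Bound}\label{app:lower}
\subsection{The Hard Instance}
Let $C_1=97e^{2C_0}$, and define
\[
\bar s=\lfloor\sqrt{\kappa/68}\rfloor,\quad p=\lceil C_1\tau/M\rceil,\quad s=\min\{\bar s,p\},\quad N=\lceil p/s\rceil,\quad n=\Big\lfloor\frac d{2s(N+1)}\Big\rfloor,\quad J=Ms .
\]
Then $p\le sN\le2p$ and $N=\lceil C_1\tau/(M\bar s)\rceil$. If the constant $C$ in Theorem \ref{thm:lower} is large enough, its hypotheses give
\begin{equation}\label{eq:par}
N\le\tau,\qquad n\ge\frac d{16p}\ge C_2\log(2Q\tau),\qquad\frac1N\ge c\min\Big\{1,\frac{M\sqrt\kappa}\tau\Big\},
\end{equation}
where $C_2$ is as large an absolute constant as we wish.

Draw independent Haar matrices $U^i_j\in O(n)$ for $i\le N$ and $j\le J$, and independent uniform unit vectors $a_1,\dots,a_{N+1}\in\RR^n$. Write $\mathbf U^i=(U_1^i,\dots,U_J^i)$, $O_i=U_J^i\cdots U_1^i$ and $b_i=O_ia_i$.

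\medskip\noindent\textbf{Inner levels.} Let $\mu=1/(4s^2)$. Define $w_1\ge\dots\ge w_{2s}>0$ by
\[
w_l-w_{l+1}=\mu\sum_{j>l}w_j,\qquad\sum_{l>s}w_l^2=1,
\]
and put $\beta=\mu\sum_lw_l$. Then $(\mathcal L+\mu I)w=\beta e_1$, where $\mathcal L$ is the Laplacian of the path on $2s$ vertices. Summing the recursion gives $w_1-w_{2s}\le2s^2\mu w_1=w_1/2$. So $w_l\le2/\sqrt s$, $\|w\|^2\le5$ and $\beta\le1$.

Split $y\in\RR^d$ into cells $y^{i,l}\in\RR^n$, for $i\le N+1$ and $l\le2s$, and leftover coordinates. Let $R_iy=\sum_{l>s}w_ly^{i,l}$. The stacked map $R=(R_1,\dots,R_{N+1})$ has orthonormal rows. Put $V^i_{m,l}=U^i_{(m-1)s+l}$ for $l\le s$, and $V^i_{m,l}=I$ for $l>s$. Define
\[
g_m(y',y)=\frac1{17}\Big[\frac\mu2\|y\|^2+\sum_{i=1}^N\Big(\frac12\sum_{l=1}^{2s-1}\|y^{i,l+1}-V^i_{m,l}y^{i,l}\|^2-\beta\langle y^{i,1},R_iy'\rangle\Big)\Big].
\]
A term containing $U_j^i$ is given to the agents of $\cA$, with weight $K/|\cA|\le4$, if $j$ is odd. It is given to the agents of $\cB$, with weight $K/|\cB|\le4$, if $j$ is even. All other terms are given to every agent with weight one. This defines functions $g_m^k$ with average $g_m$.

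\medskip\noindent\textbf{Outer level.} On $\RR^n$, let $\phi(v)=\sqrt{1+\|v\|^2}$ and $\omega_i(v)=1+\phi(v)-\phi(v-a_i)\in[0,2]$. Let $\chi(v)$ be a fixed smooth nonincreasing function of $\|v\|$, equal to $1$ for $\|v\|\le\frac14$ and to $0$ for $\|v\|\ge\frac12$. For $1\le j\le N+1$ and $\mathsf x,\mathsf y\in(\RR^n)^{N+1}$, set
\[
\bar f_j(\mathsf x,\mathsf y)=\sum_{i=1}^{N+1}\phi(\mathsf x_i)-\omega_1(\mathsf x_1)-\sum_{i=2}^j\chi(\mathsf y_{i-1}-b_{i-1})\,\omega_i(\mathsf x_i).
\]
The function $\bar f_{N+1}$ is a sum of $N+1$ terms in the disjoint groups of variables $(\mathsf x_i,\mathsf y_{i-1})$. The gradient and Hessian of each term are bounded in norm by an absolute constant $L_0\ge2$. With $\lambda=(N+1)^{-1/2}$, let
\[
f_j(x,y)=\lambda^2L_0^{-1}\bar f_j(Rx/\lambda,Ry/\lambda),\qquad f^k=f=f_{N+1}\ \text{ for all }k .
\]

\begin{lemma}\label{lem:inst}
The instance satisfies Assumption \ref{as:class}. If $\|R_{N+1}x/\lambda-a_{N+1}\|>\frac14$, then $\|\nabla F(x)\|^2\ge c/N$.
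\end{lemma}
\begin{proof}
The minimizer of $g_m(y',\cdot)$ has $y^{i,l}=w_lV^i_{m,l-1}\cdots V^i_{m,1}R_iy'$ for $i\le N$, and is zero elsewhere. Thus $R_iy=V^i_{m,s}\cdots V^i_{m,1}R_iy'$. Any composition of consecutive levels is therefore a linear map of norm at most $\|w\|<3$, which gives (iii). Also $R_iy_M^\star(x)=O_iR_ix$ for $i\le N$.

The local Hessians are constant, and lie between $\frac\mu{17}I\succeq\kappa^{-1}I$ and $\frac{16+\mu}{17}I\preceq I$. With $\beta\le1$, this gives (ii). Each of the $N+1$ terms of $\bar f_{N+1}$ is at least $-1$ everywhere, and at most $1$ at the origin. With the choice of $\lambda$ and $L_0$, this gives (i).

Let $\mathsf x=Rx/\lambda$. At $y=y_M^\star(x)$ we have $\chi(\mathsf y_i-b_i)=\chi(\mathsf x_i-a_i)$. Let $i$ be the first index with $\|\mathsf x_i-a_i\|>\frac14$. The derivative of $L_0\lambda^{-2}F$ in $\mathsf x_i$ is
\[
\nabla\phi(\mathsf x_i-a_i)-\omega_{i+1}(\mathsf x_{i+1})\nabla\chi(\mathsf x_i-a_i),
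\]
without the second term if $i=N+1$. Both $\nabla\phi$ and $-\nabla\chi$ are nonnegative multiples of $\mathsf x_i-a_i$ here, and the first has norm at least $1/\sqrt{17}$. So $\|\nabla F(x)\|^2\ge\lambda^2/(17L_0^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We bound the error averaged over the random instance, so we may assume that the algorithm is deterministic.

\medskip\noindent\emph{Step 1: two players.} Give Alice the matrices with odd $j$ and Bob those with even $j$. Both may query $f$. Divide time into $\tau$ epochs of $D$ rounds. A message that leaves $\cB$ during an epoch cannot affect what $\cA$ sends in that epoch. So, from the messages that left $\cB$ in earlier epochs, Alice can compute those that leave $\cA$ in the current one. She does this by simulating agents outside $\cB$, whose inner functions she knows. The same holds for Bob.

The players thus take turns. In a turn, a player makes oracle calls and then posts the messages of one epoch. One more turn each completes all local computations, so that $\hat x$ is a function of their two views. There are at most $4\tau$ turns. Each player makes at most $Q$ calls, and at most $B$ bits are posted. In the modified runs below we enforce these budgets by truncation.

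\medskip\noindent\emph{Step 2: an idealized oracle.} A query $(x,y)$ \emph{hits} $i\le N$ if $\|R_iy/\lambda-b_i\|\le\frac12$. If it hits no $i\ge j$, then $f=f_j$ near it. The idealized oracle keeps a counter $j$, initially $1$. If a query hits $j$, the counter increases by one. The query is then answered with $f_j$, for the new value of $j$.

The real and idealized runs agree unless some query hits an index larger than the current counter. A query made while the counter is below $i$ is also made in the run whose counter is capped at $i-1$. That run does not use $a_i$, so it is independent of $b_i=O_ia_i$. By \eqref{eq:cap}, the two runs differ with probability at most $2QNe^{-3n/8}$. In the same way, the probability that the counter stays below $N+1$ and yet $\|R_{N+1}\hat x/\lambda-a_{N+1}\|\le\frac14$ is at most $e^{-3n/8}$. By \eqref{eq:par}, these two probabilities add up to at most $1/4$.

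If the counter reaches $N+1$ with probability less than $1/2$, then Lemma \ref{lem:inst} gives $\EE\|\nabla F(\hat x)\|^2\ge c/N$. By \eqref{eq:par}, this is the claim. So assume it reaches $N+1$ with probability at least $1/2$. We show that $B$ must then be large.

\medskip\noindent\emph{Step 3: selecting one game.} \emph{Phase} $i$ is the part of the idealized run in which the counter equals $i$. Let $t_i$ and $B_i$ be the numbers of messages and of bits posted in it. Let $\Sigma$ consist of the posted bits together with the turn in which each increase of the counter occurs. Its entropy is at most
\[
B'=B+1+N\log(4\tau+1).
\]
Let $\Sigma_i$ be the part of $\Sigma$ up to the start of phase $i$, or all of it if that phase never starts. Let $\cH_i=(\mathbf U^j,a_j)_{j<i}$ and $I_i=I(\mathbf U^i;\Sigma_i\mid\cH_i)$. By the chain rule,
\[
\sum_{i\le N}I_i\le\sum_{i\le N}I(\mathbf U^i,a_i;\Sigma\mid\cH_i)\le B' .
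\]
Also $\sum_it_i\le4\tau$ and $\sum_iB_i\le B'$. So some $i\le N$ has $I_i\le3B'/N$, $\EE t_i\le12\tau/N$ and $\EE B_i\le3B'/N$. By Markov's inequality, with probability at least $1/4$ phase $i$ is completed with $t_i\le96\tau/N$ and $B_i\le24B'/N$.

We now play the chain game with the matrices $\mathbf U^i$ and $a=a_i$. Alice samples and posts $\cH_i$. The matrices $\mathbf U^j$ with $j>i$ serve as private randomness. From $\cH_i$, both players know $f_1,\dots,f_{i-1}$ and can recognize hits of $1,\dots,i-1$. So they can generate $\Sigma_i$ with no oracle, reporting increases of the counter as they occur. They pause just before the query that starts phase $i$ is answered.

Next $a_i$ is announced, so both know $f_i$. They continue, answering all queries with $f_i$, but post at most $r=\lfloor96\tau/N\rfloor$ further messages and $24B'/N$ further bits. Each lists $R_iy/\lambda$ for all of his or her queries $(x,y)$. On the event above, this run agrees with the idealized one up to the query that hits $i$. So one of the two players wins with probability at least $1/8$. Since $a_i$ is independent of $(\mathbf U^i,\cH_i,\Sigma_i)$, the information cost is
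\[
\cI\le I_i+24B'/N+1\le28B'/N .
\]

\medskip\noindent\emph{Step 4: conclusion.} Since $N\le\tau$, we have $r+1\le97\tau/N$. Theorem \ref{thm:chain} gives
\[
\log\Xi\le C_0\Big(1+\frac{28B'}{NMsn^2}\Big),\qquad\text{where }\ \Xi=\frac{MsN}{97\tau}\ge\max\Big\{e^{2C_0},\frac M{97\tau}\Big\}.
\]
Therefore $B'\ge NMsn^2\log\Xi/(56C_0)$. The right side is at least $Nn^2/28$, so by \eqref{eq:par} the difference $B'-B$ is at most half of it. We have $sN\ge p$, $n\ge d/(16p)$ and $1/p\ge c\min\{1,M/\tau\}$. Hence
\[
B\ge c\,\frac{Md^2}p\log\Big(2+\frac M\tau\Big)\ge c'Md^2\log\Big(1+\frac M\tau\Big)
\]
for an absolute constant $c'>0$. This contradicts the hypothesis on $B$ when the constant there is smaller than $c'$.\qed

\section{Proof of the Upper Bounds}\label{app:upper}
Write $\|\by\|_\infty=\max_m\|y_m\|$. A star denotes evaluation at $(x,\by^\star(x))$.

\subsection{Supporting Lemma}
\begin{lemma}\label{lem:smooth}
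Under Assumption \ref{as:class}, the blocks of $\bH_\star^{-1}$ have norm at most $3\kappa$, each $y_m^\star$ is $3$-Lipschitz, and $\nabla F$ is $\cO(1)$-Lipschitz. If $\|\by-\by^\star\|_\infty\le\nu\le1/24$, then for every $\bv$,
\begin{equation}\label{eq:adj}
\|\bv-\bv^\star\|_\infty\le6\kappa M\|\bH^\top\bv+\be\|_\infty+78\kappa\nu .
\end{equation}
\end{lemma}
\begin{proof}
Block $(j,i)$ of $\bH_\star^{-1}$ is $\Phi_j\cdots\Phi_{i+1}H_i^{-1}$ for $j\ge i$, and is zero otherwise. The Jacobian of $y_m^\star$ is $\Phi_m\cdots\Phi_1$. This gives the first two claims, and also $\|\bv^\star\|_\infty\le3\kappa$.

For two points $x,x'$, we have $\Phi_m-\Phi_m'=-H_m^{-1}\big(S_m-S_m'+(H_m-H_m')\Phi_m'\big)$, which has norm at most $24\|x-x'\|/M$. By telescoping, $\Phi_M\cdots\Phi_1$ is $216$-Lipschitz. The third claim follows from \eqref{grad}.

Finally,
\[
\bv-\bv^\star=\bH_\star^{-\top}\big((\bH^\top\bv+\be)-(\bH-\bH_\star)^\top\bv-(\be-\be_\star)\big).
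\]
The matrix $\bH-\bH_\star$ has at most $2M$ nonzero blocks, each of norm at most $2\nu/(\kappa M)$. So $\|\bv-\bv^\star\|_\infty\le3\kappa M\|\bH^\top\bv+\be\|_\infty+12\nu\|\bv\|_\infty+3\kappa\nu$. Substituting $\|\bv\|_\infty\le3\kappa+\|\bv-\bv^\star\|_\infty$ gives \eqref{eq:adj}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\emph{Outer loop.} Let $\nu=c\sqrt\epsilon/\kappa$, with $c$ small. Suppose the inner solves return $\|\by-\by^\star\|_\infty\le\nu$ and $\|\bv-\bv^\star\|_\infty=\cO(\kappa\nu)$. Then $\|G-\nabla F(x)\|\le\sqrt\epsilon/4$ by \eqref{grad}, so the returned point has $\|\nabla F\|^2\le\epsilon$. Each step lowers $F$ by at least $\eta\sqrt\epsilon/2-\cO(\eta^2)=\Omega(\epsilon)$. Hence there are $\cO(1/\epsilon)$ steps, and $\|x\|$ and $\|\by^\star(x)\|_\infty$ remain $\cO(\epsilon^{-1/2})$. Since $\nu+3\eta\le1/1000$ and $\by^\star(0)=0$, the set $\cY$ always contains $\by^\star(x)$.

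\medskip\noindent\emph{(a) Inner solves.} Let $\theta=u/M$, and use the norm $|\by|=\max_me^{-\theta m}\|y_m\|$. In the induced operator norm, Lemma \ref{lem:smooth} gives
\[
|\bH_\star^{-1}|\le3\kappa/(1-e^{-\theta})\le6\kappa/\theta .
\]
For $\by\in\cY$, the blocks of $\widehat\bH-\bH(x,\by)$ have norm at most $\delta+2/(1000\kappa M)\le3\delta$. So $|\widehat\bH-\bH(x,\by)|\le6\delta=6\theta/(1000\kappa)$. It follows that $|\widehat\bH^{-1}|\le7\kappa/\theta$, and that $|I-\widehat\bH^{-1}\bH(x,\by)|\le1/2$ on $\cY$.

Now $\bg(x,\by)$ is the average of $\bH$ over the segment from $\by^\star$ to $\by$, applied to $\by-\by^\star$. The projection acts block by block and does not increase distances to $\by^\star$. Each forward iteration therefore halves $|\by-\by^\star|$. Since $\|\cdot\|_\infty\le e^u|\cdot|$, the accuracy $\nu$ is reached in $L$ iterations.

The same estimates hold for the transposed matrices in the norm $\max_me^{-\theta(M-m)}\|v_m\|$. So each backward iteration halves the distance to $\bv^\circ=-\bH(x,\by)^{-\top}\be$. By \eqref{eq:adj}, $\|\bv^\circ-\bv^\star\|_\infty\le78\kappa\nu$, and in particular $\|\bv^\circ\|_\infty=\cO(\kappa)$. Again $L$ iterations suffice. This gives the bound on the rounds. The outer oracles are called once per agent and step.

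\medskip\noindent\emph{(a) Bits.} The unit ball of the spectral norm contains a $\frac\delta{2K}$-net of size at most $(6K/\delta)^{d^2}$, by the volume bound. For each of the at most $2M$ blocks, every agent averages its own matrix with its children's reports, weighted by subtree size. It then reports the nearest point of the net. The error at the root is at most $\delta/2$, and the cost is $\cO(Md^2\log(2\kappa KM/u))$ bits per edge.

In each outer step, every local block differs from its value at the origin by $\cO(\epsilon^{-1/2}/(\kappa M))$ in Frobenius norm. So only $\cO(1/\epsilon)$ singular values of the difference exceed $\delta/4$. The agent sends these singular triples to the root, rounded so as to add an error of at most $\delta/4$. Over all agents, levels and steps, this costs $\widetilde\cO(KMd/\epsilon^2)$ bits per edge.

All other transmitted numbers are at most $e^u(2\kappa Md/\epsilon)^{\cO(1)}$ in size. Round them to a grid of mesh $e^{-Cu}(2\kappa Md/\epsilon)^{-C}$, and add them exactly along the tree. Each iteration is then perturbed by at most $\nu e^{-u}/8$ in its weighted norm, which the contraction absorbs. There are $\cO(L/\epsilon)$ exchanges of $\cO(Md)$ numbers with $\widetilde\cO(u)$ bits each. They cost $\widetilde\cO(Mdu^2/\epsilon)$ bits per edge.

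\medskip\noindent\emph{(b)} Keep the outer loop, and let $\nu'=c\nu/(\kappa^2M)$. For $m=1,\dots,M$, minimize $g_m(y_{m-1},\cdot)$ until its gradient has norm at most $\nu'$. Then, for $m=M,\dots,1$, solve block row $m$ of $\bH^\top\bv+\be=0$ for $v_m$, to residual $\nu'$.

Each of these $2M$ problems is $1$-smooth and $\kappa^{-1}$-strongly convex. On such a problem, $k$ steps of the accelerated gradient method with gradient errors at most $\varepsilon'$ reduce an initial gap $\Delta$ to $\cO((1-\kappa^{-1/2})^k\Delta+\kappa^2\varepsilon'^2)$ \cite[Proposition 4]{SLB}. So each takes $\cO(\sqrt\kappa\log(2\kappa M/\epsilon))$ exchanges of $\widetilde\cO(d)$ bits.

It remains to check the accuracy. Let $\varepsilon_m=\max_{j\le m}\|y_j-y_j^\star\|$, with $\varepsilon_0=0$. Strong convexity gives $\varepsilon_m\le\kappa(\varepsilon_{m-1}+\nu')$. Expanding the first $m$ blocks of $\bg$ around $\by^\star$ and applying $\bH_\star^{-1}$ gives $\varepsilon_m\le3\kappa M\nu'+12\varepsilon_m^2$. Suppose $\varepsilon_{m-1}\le6\kappa M\nu'$. The first inequality gives $\varepsilon_m\le1/24$, and then the second gives $\varepsilon_m\le6\kappa M\nu'$. By induction $\varepsilon_M\le\nu$, and \eqref{eq:adj} gives $\|\bv-\bv^\star\|_\infty=\cO(\kappa\nu)$. This completes the proof.\qed

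\end{document}
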